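# Quasi-polynomial time approximation of global solutions of nonconvex semi-infinite programs over Chebyshev systems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study semi-infinite programs with one index variable whose unknowns are $d$ uniformly bounded functions from a single $n$-dimensional weak Chebyshev space. The objective and the constraint depend on the values of these functions in a Lipschitz, otherwise arbitrary, way. We give a deterministic algorithm that either proves infeasibility or returns a point that is feasible and globally optimal up to an additive error $\varepsilon$. It uses $\Lambda\,2^{O(d\log^3(n/\varepsilon))}$ operations, where $\Lambda$ is a Lipschitz constant in the index variable for the data and for the unit ball of the space. Neither convexity nor analyticity is assumed. The proof rests on an inequality between the corner minors of a totally nonnegative matrix. This inequality also shows that every totally nonnegative matrix with bounded entries is entrywise close to a hierarchical low-rank matrix. Under the exponential time hypothesis, the running time cannot be made polynomial.

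**Keywords** Nonlinear semi-infinite programming · Global optimization · Chebyshev system · Total positivity · Dynamic programming

## 1 Introduction

Let $\varphi_1,\dots,\varphi_n$ be linearly independent continuous functions on $Y=[0,1]$, and let $U$ be their span. We consider the problem

$$
\text{(NSIP):}\qquad \min_{u\in U^d,\ \|u\|\le 1} F(u)\quad\text{subject to}\quad g(y,u(y))\le 0,\quad y\in Y,
$$

where $F(u)$ is either $\max_{y\in Y}f(y,u(y))$ or $\int_Y f(y,u(y))\,dy$. The decision variables are the $nd$ coefficients of $u$. Unmarked norms are maximum norms, and logarithms are to base 2. We write $F^*$ for the optimal value, with $F^*=+\infty$ if the problem is infeasible.

Floudas and Stein [5] treat nonconvex semi-infinite programs by convexifying the lower level problem on subintervals of $Y$. Shiu and Wu [20] combine this with a cutting plane method that works with only some of the subintervals. In both of their test problems, a controller design and a filter design, the constraint is a nonconvex function of a response that is affine in the variables. The filter problem, which comes from [9], has 91 coefficients. These methods find approximate stationary points, and they do not say how far such a point is from the best design.

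Global methods exist [3, 16, 22], but they branch in the space of decision variables or solve nonconvex subproblems there to global optimality. Some special problems can be made convex, for instance magnitude-only filter design [24]. For (NSIP) with general $f$ and $g$, we know of no published bound that is subexponential in $n$.

In linear semi-infinite programming and Chebyshev approximation, the classical structural hypothesis is the Haar condition [12, 14]. We show that it makes the nonconvex problem tractable in quasi-polynomial time. Its weak form is enough.

**Assumption 1** There is a known $\Lambda\ge1$ such that the following hold.

(a) $\det(\varphi_i(y_j))_{i,j=1}^n\ge0$ whenever $y_1<\dots<y_n$. That is, the $\varphi_i$ form a *weak Chebyshev system*.

(b) $|u(y)-u(y')|\le\Lambda\|u\|\,|y-y'|$ for all $u\in U$.

(c) $|g(y,w)-g(y',w')|\le\Lambda|y-y'|+\|w-w'\|$ on $Y\times[-2,2]^d$, and the same holds for $f$.

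We count arithmetic operations, comparisons, and evaluations of $\varphi_i$, $f$ and $g$. If these functions take rational values at rational points, the bit complexity is polynomial in this count and in the length of the values.

**Theorem 1** *Let Assumption 1 hold and let $0<\varepsilon\le1/2$. Algorithm 3 below uses at most*

$$\Lambda\cdot 2^{O(d\log^3(n/\varepsilon))}$$

*operations, with an absolute constant in the exponent. It either reports correctly that (NSIP) is infeasible, or returns $\hat u\in U^d$ such that*

$$\|\hat u\|\le1+\varepsilon,\qquad g(y,\hat u(y))\le\varepsilon\ \ \text{for all }y\in Y,\qquad F(\hat u)\le F^*+\varepsilon .$$

The set of admissible values at each index may be disconnected. Conditions (b) and (c) serve only to control sampling and rounding, and the combinatorial work is done by (a).

The idea is as follows. Sample $Y$, close the sample into a circle, and divide the circle into four arcs. Interpolation in $U$ couples the values on different arcs. We prove that for at least one of the two pairs of opposite arcs, this coupling has logarithmic numerical rank. Repeated use of this dichotomy decomposes the sample along a tree in which little information crosses any edge. Dynamic programming on the tree then finds the global solution.

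Low-rank coupling is the basis of the fast multipole method [10] and of hierarchical matrices [11]. It is usually derived from smoothness of a kernel or from displacement structure [2]. Here it follows from the signs of determinants alone. Dynamic programming on a branch decomposition [18] of a linear system was used for integer programs by Cunningham and Geelen [4], with exact ranks, and our passage from balanced cuts to a tree adapts the standard argument of that theory. Inequalities between products of minors were studied by Skandera [21]. We need one with a constant that is exponentially small in the square of the order (Theorem 2), and we have not found it in the literature. Its proof uses the known network parametrization of totally positive matrices [6, 17].

Section 2 contains preliminaries and the inequality. Section 3 describes the algorithm, and Section 4 proves Theorem 1. Section 5 gives examples, a consequence for totally nonnegative matrices, and two lower bounds.

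## 2 Preliminaries

### 2.1 Sampling and interpolation

Put $\delta=\varepsilon/7$, $N=\lceil\Lambda/\delta\rceil$, $y_j=j/N$ and $Y_j=[y_{j-1},y_j]$. By Assumption 1(b), every $u\in U$ satisfies

$$
|u(y)-u(y_j)|\le\delta\|u\|\quad(y\in Y_j),\qquad \|u\|\le(1-\delta)^{-1}\max_{1\le j\le N}|u(y_j)|. \tag{1}
$$

Hence the $N\times n$ matrix $\Phi=(\varphi_i(y_j))$ has rank $n$. Its maximal minors are nonnegative. By a theorem of Gantmacher and Krein [8], every vector in the column space of such a matrix has at most $n-1$ sign changes, zeros being ignored.

For a set $I$ of $n$ rows with $\det\Phi_I\ne0$, let $k_j$ be the $j$th row of $\Phi\Phi_I^{-1}$. Then $u(y_j)=k_j\cdot(u(y_i))_{i\in I}$ for $u\in U$. The first lemma is the construction of a barycentric spanner [1].

**Lemma 1** *In $Nn^{O(1)}$ operations one can find $I$ such that $\|k_j\|\le2$ for all $j$.*

*Proof* Gaussian elimination with row pivoting gives $\Phi=\Phi'R$, where the entries of $\Phi'$ are at most 1 in modulus and $|\det\Phi'_I|=1$ for the set $I$ of pivot rows. By Hadamard's inequality, no maximal minor of $\Phi$ exceeds $n^{n/2}\det\Phi_I$. If the entry of $k_j$ belonging to $i\in I$ exceeds 2 in modulus, replace $i$ by $j$. This more than doubles $\det\Phi_I$, so it happens at most $(n/2)\log n$ times. □

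We fix this $I$. The next lemma makes the size of the main computation independent of $\Lambda$.

**Lemma 2** *In $Nn^{O(1)}$ operations one can split $\{1,\dots,N\}$ into $P=O(n^3/\delta)$ groups of consecutive indices, each with a representative, so that the following hold. Each $i\in I$ is a group by itself. For each $j$ in the group with representative $\rho$, there is $\lambda_j\in[0,1]$ with*

$$\|k_j-\lambda_jk_\rho\|_1\le\delta/4. \tag{2}$$

*Proof* Zero rows may join any group, with $\lambda_j=0$. Let $\xi$ be a standard Gaussian vector. Two successive nonzero rows at angle $\alpha$ produce a sign change in $(k_j\cdot\xi)_j$ with probability $\alpha/\pi$. So these angles sum to at most $\pi(n-1)$.

Put $b_j=k_j/\|k_j\|_1$. Two rows at angle $\alpha$ satisfy $\|b_j-b_{j'}\|_1\le2\sqrt n\,\alpha$. Scan the rows, and start a new group whenever $b_j$ is at $\ell_1$-distance more than $\tau=\delta/(16n)$ from the first such vector of the current group. This gives at most $1+2\pi n^{3/2}/\tau$ groups. Isolating the elements of $I$ adds at most $2n$.

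In each group choose $\rho$ with $\|k_\rho\|_1$ largest, and put $\lambda_j=\|k_j\|_1/\|k_\rho\|_1$. The left side of (2) is then at most $2n\cdot2\tau$. □

### 2.2 A crossing inequality

A matrix is *totally nonnegative* if all its minors are nonnegative, and *totally positive* if they are all positive. Let $\Sigma(G)$ be the sum of all minors of $G$, including the empty minor 1.

**Theorem 2** *Let $G=\begin{pmatrix}G_{11}&G_{12}\\G_{21}&G_{22}\end{pmatrix}$ be totally nonnegative, with blocks of size $r\times r$. Then*

$$\det G_{12}\cdot\det G_{21}\le2^{-(r-1)^2}\,\Sigma(G)^3 .$$

*Proof* Totally positive matrices are dense in the totally nonnegative ones [23], so we may assume that $G$ is totally positive.

*Step 1: a network for $G$.* Take the grid with vertices $(a,b)$, $1\le a,b\le2r$, sources $(0,b)$ and sinks $(a,0)$. Its edges go east, $(a-1,b)\to(a,b)$, with weight $t_{ab}>0$, and south, $(a,b)\to(a,b-1)$, with weight 1. The weight of a path, or of a family of paths, is the product of its edge weights. The $(b,a)$ entry of the *path matrix* is the total weight of the paths from source $b$ to sink $a$. By Lindström's lemma [15], each minor of this matrix is the total weight of the vertex-disjoint path families that join the corresponding sources and sinks.

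The *initial minor* at $(b,a)$ is the minor of order $\min(a,b)$ on consecutive rows ending at $b$ and consecutive columns ending at $a$. Only one family contributes to it. This family consists of the hooks that run east from source $b-i$ to column $a-i$ and then south, for $0\le i<\min(a,b)$. Indeed, the innermost path is forced, and each path forces the next.

This minor therefore contains $t_{ab}$ once, and otherwise only weights $t_{a'b'}$ with $a'\le a$ and $b'\le b$. So the weights can be chosen successively to match all initial minors of $G$. Nonzero initial minors determine a matrix entry by entry, because the cofactor of entry $(b,a)$ in its initial minor is the initial minor at $(b-1,a-1)$, or 1. Thus $G$ is the path matrix.

*Step 2: the crossing.* Both $\det G_{21}$ and $\det G_{12}$ are initial minors. The $r$ hooks of the first cross the square $Q=\{1,\dots,r\}^2$ vertically, and the $r$ hooks of the second cross it horizontally. Outside $Q$, all these paths are disjoint.

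Regard each of the $4r$ stretches between $Q$ and a source or sink as a single edge, carrying the weight of the stretch. The union $\Gamma$ of the hooks then consists of the edges of $\mathbb Z^2$ that have an endpoint in $Q$. Writing $t_e$ for their weights, we have

$$\prod_{e\in\Gamma}t_e=\det G_{12}\cdot\det G_{21}. \tag{3}$$

Every vertex-disjoint family of source-to-sink paths in $\Gamma$ contributes to a minor of $G$. The total weight of these families is thus at most $\Sigma(G)$. By Jensen's inequality, any random such family $\mathcal P$, with entropy $H(\mathcal P)$ in bits, satisfies

$$\log\Sigma(G)\ge H(\mathcal P)+\mathbb E\log\operatorname{weight}(\mathcal P). \tag{4}$$

*Step 3: three random families.* Fix $s\in\{0,1,2\}$. Join each $(a,b)\in\mathbb Z^2$ with $a+b\equiv s\pmod3$ to $(a+1,b-1)$, through $(a+1,b)$ or through $(a,b-1)$ according to an independent fair coin. This produces infinite paths with east and south steps. They are vertex-disjoint, because along each path $a+b$ stays within 1 of its own value in $s+3\mathbb Z$. A path of this kind meets $Q$ in a single segment, if at all. The restrictions to $\Gamma$ therefore form a family $\mathcal P_s$ to which (4) applies.

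Each edge is used with probability $1/2$ for two values of $s$, and is never used for the third. Hence

$$\sum_s\mathbb E\log\operatorname{weight}(\mathcal P_s)=\sum_{e\in\Gamma}\log t_e .$$

Each of the $(r-1)^2$ unit cells of $Q$ carries a coin for exactly one $s$, and $\mathcal P_s$ reveals that coin. Hence $\sum_sH(\mathcal P_s)\ge(r-1)^2$. Adding the three inequalities (4) and using (3) proves the theorem. □

### 2.3 Small blocks

Given $0<\eta\le1/2$, let $r\ge2$ be the least integer with

$$2^{-(r-1)^2}(1+4r)^{6r}\le\eta^{2r}. \tag{5}$$

Then $r=O(\log(1/\eta))$. Call a matrix *small* if none of its $r\times r$ minors exceeds $\eta^r$ in modulus. Submatrices of small matrices are small. So are matrices with fewer than $r$ rows or columns.

**Lemma 3** *In any $2\times2$ block partition of a totally nonnegative matrix with entries at most 2, at least one off-diagonal block is small.*

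*Proof* Otherwise, select the rows and columns of one offending minor from each block. They form a totally nonnegative $2r\times2r$ matrix $G$ with $\det G_{12}\det G_{21}>\eta^{2r}$. Bounding each minor by the corresponding permanent gives

$$\Sigma(G)\le\prod_i\Big(1+\sum_jG_{ij}\Big)\le(1+4r)^{2r}.$$

This contradicts Theorem 2 and (5). □

**Lemma 4** *A small matrix with entries in $[-2,2]$ is entrywise within $\eta$ of a sum of fewer than $r$ matrices $pq^\top$ with $\|p\|\le1$ and $\|q\|\le2^r$.*

*Proof* Run Gaussian elimination with complete pivoting until all remaining entries are at most $\eta$ in modulus. Each step subtracts a matrix $pq^\top$, where $q$ is the pivot row and $\|p\|\le1$. Each step at most doubles the largest entry. If there were $r$ steps, the product of their pivots would be, up to sign, an $r\times r$ minor exceeding $\eta^r$. □

## 3 The decomposition algorithm

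Number the representatives from Lemma 2 as $1,\dots,P$ in their natural order, and place them on a circle. An *arc* is a cyclically consecutive subset. From now on,

$$\eta=\frac{\delta}{16P^2},\qquad\theta=2P\eta,\qquad\kappa=2\lceil\log P\rceil+3 .$$

Let $K$ be the $P\times P$ matrix whose row $\rho$ equals $k_\rho$ in the columns of $I$ and is zero elsewhere. Thus $Kw$ lists the values, at the representatives, of the function in $U$ that interpolates $w$ on $I$. The entries of $K$ lie in $[-2,2]$. An off-diagonal entry can be nonzero only if its column is in $I$ and its row is not.

**Definition 1** A pair $(A,C)$ of disjoint sets is *light* if both submatrices $K[A,C]$ and $K[C,A]$ are small. An arc $Z$ is *good* if $Z\times Z^c$ is a disjoint union of at most $\kappa$ products $A\times C$ of light pairs.

Single points are good arcs, and the complement of a good arc is good. Lemma 5 will show that, of four arcs in cyclic order, at least one opposite pair is light. The first routine extends such a pair to a good arc.

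**Algorithm 1** Construction of a separating arc

*Step 0:* Input consecutive arcs $A,B,C,D$ that partition the circle, with $(A,C)$ light.

*Step 1:* While $|B|\ge2$, halve $B$ into $B_1$, adjacent to $A$, and $B_2$, adjacent to $C$. If $(A,B_2)$ is light, move $B_2$ into $C$. Otherwise, move $B_1$ into $A$. When one point of $B$ remains, move it into $A$.

*Step 2:* Apply Step 1 with $(C,D,A)$ in place of $(A,B,C)$. Output $A$.

The second routine builds a binary tree of subsets. Each node $W$ is a disjoint union of its two children, and the leaves are single points. A node with more than one point comes with a list of at most 24 good arcs whose union is $W^c$. The root is $\{1,\dots,P\}$, with the empty list.

**Algorithm 2** Splitting a node $W$ with $|W|\ge2$

*Step 1:* Delete redundant arcs from the list, so that each remaining arc has a *private* point that lies in no other.

*Step 2:* If fewer than 24 arcs remain, choose $\rho\in W$. Output the children $\{\rho\}$ and $W\setminus\{\rho\}$, the latter with $\{\rho\}$ added to the list, and stop.

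*Step 3:* Otherwise, choose one private point in each arc. Partition the circle into four arcs that contain six of these points each. Apply Algorithm 1 to a light opposite pair, obtaining an arc $Z$.

*Step 4:* Give $W\cap Z$ the list consisting of $Z^c$ and the old arcs that meet $Z$. Treat $W\cap Z^c$ symmetrically. If both sets are nonempty, output them as the children. If one of them equals $W$, adopt its list and return to Step 1.

For a node $W$, let $K^W$ be obtained from $K$ by keeping the entries with exactly one index in $W$ and setting the others to zero. Lemma 7 constructs a finite set $\mathcal N_W\subset\mathbb R^P$ that approximates all vectors $K^Ww$ with $\|w\|\le1$.

**Definition 2** A *labeling* assigns to each node $W$ a label $s_W\in(\mathcal N_W)^d$, viewed as a $P\times d$ array. It also assigns to each leaf $\rho$ a value $w_\rho\in(\eta\mathbb Z\cap[-1,1])^d$. It is *consistent* if the following hold.

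(i) At each leaf $\rho$,

$$\|s_{\{\rho\}}(\sigma)-K_{\sigma\rho}w_\rho\|\le\theta\quad(\sigma\ne\rho),\qquad\|w_\rho-K_{\rho\rho}w_\rho-s_{\{\rho\}}(\rho)\|\le3\theta .$$

(ii) At each node $W$ with children $W_1,W_2$, the equations

$$s_W=s_{W_1}+s_{W_2}\ \text{ on }W^c,\qquad s_{W_1}=s_W+s_{W_2}\ \text{ on }W_1,\qquad s_{W_2}=s_W+s_{W_1}\ \text{ on }W_2$$

hold with error at most $3\theta$.

The equations in (ii) hold exactly when every $s_W$ equals $K^Ww$.

**Algorithm 3** The decomposition method for (NSIP)

*Step 0:* Compute $I$, the groups and $K$ by Lemmas 1 and 2.

*Step 1:* Build the tree by Algorithm 2, and the sets $\mathcal N_W$ by Lemma 7.

*Step 2:* Call $w_\rho$ *admissible* if $g(y_j,\lambda_jw_\rho)\le\delta$ for every $j$ in the group of $\rho$. The *cost* of $w$ is the maximum or the mean, according to the form of $F$, of the $N$ numbers $f(y_j,\lambda_jw_\rho)$. Here $\rho$ is the representative of $j$.

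*Step 3:* Proceed from the leaves to the root. For each node and each of its labels, compute the least contribution to the cost among consistent labelings of its subtree with admissible values. At an inner node, try all pairs of labels of the children.

*Step 4:* If the whole tree has no such labeling, report infeasibility. Otherwise, let $\hat w$ be the leaf values of a cheapest one. Output the $\hat u\in U^d$ that interpolates $\hat w$ on $I$.

**Remark 1**

(i) If the algorithm is applied to $g+\varepsilon$, any output satisfies the original semi-infinite constraint exactly. Its objective value is then compared with that of the tightened problem.

(ii) A constraint $g$ satisfying Assumption 1(c) may be imposed only on a closed band $Y'\subset Y$. To do so, subtract $2\Lambda\operatorname{dist}(y,Y')$ from it. This is equivalent for $\|u\|\le1$, and it replaces $\Lambda$ by $3\Lambda$. Several constraints are combined by taking their maximum.

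## 4 Correctness and complexity of the algorithm

Throughout this section, $L=\log(n/\varepsilon)$. The quantities $\log P$, $\log(1/\eta)$, $r$ and $\kappa$ are all $O(L)$.

**Lemma 5** *If $A,B,C,D$ are disjoint arcs in cyclic order, then $(A,C)$ or $(B,D)$ is light.*

*Proof* Suppose that neither is light. Then there are $r\times r$ submatrices $K[T,S]$ and $K[T',S']$ whose determinants exceed $\eta^r$ in modulus. One of $S,T$ lies in $A$ and the other in $C$, and likewise $S',T'$ lie in $B$ and $D$. Necessarily $S\cup S'\subset I$ and $(T\cup T')\cap I=\emptyset$.

After exchanging primed and unprimed sets if needed, the cyclic order is $S,S',T,T'$. Moving the first row of $\Phi$ to the end and multiplying it by $(-1)^{n-1}$ keeps all maximal minors nonnegative. It changes $K$ only by renumbering and by signs of rows and columns. We may therefore assume $S<S'<T<T'$.

Let $\nu(j)$ be the number of elements of $I$ that are at most $j$. Let $G$ have the entries $(-1)^{\nu(t)-\nu(s)}K_{ts}$, with rows $t\in T\cup T'$ in increasing order and columns $s\in S\cup S'$ in decreasing order. We claim that $G$ is totally nonnegative.

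Take rows $t_1<\dots<t_k$ and columns $s_1>\dots>s_k$. In $\Phi_I$, replace row $s_i$ by row $t_i$ of $\Phi$ for each $i$. This multiplies the determinant by $\det(K_{t_is_j})_{i,j}$. Now sort the rows by moving $t_1$, then $t_2$, and so on. Row $t_i$ passes exactly $\nu(t_i)-\nu(s_i)$ rows, since all earlier replacements took place between $s_i$ and $t_i$. The chosen minor of $G$ is therefore a maximal minor of $\Phi$ divided by $\det\Phi_I>0$. This proves the claim.

Up to signs and ordering, the off-diagonal blocks of $G$ are $K[T,S]$ and $K[T',S']$. Neither is small, which contradicts Lemma 3. □

**Lemma 6** *Algorithm 1 returns a good arc that contains the input arc $A$ and is disjoint from the input arc $C$. Algorithm 2 is well defined and terminates. For every node $W$ of the resulting tree, $W\times W^c$ is a disjoint union of at most $24\kappa$ products of light pairs.*

*Proof* In Step 1 of Algorithm 1, if $(A,B_2)$ is not light, then $(B_1,C)$ is light by Lemma 5. A pair with a single point on one side is also light, since $r\ge2$. So each move enlarges $A\times C$ by the product of one light pair. There are at most $\lceil\log P\rceil+1$ moves in each of the two steps. This proves the first assertion.

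In Step 3 of Algorithm 2, a light opposite pair exists by Lemma 5. Each of $Z$ and $Z^c$ then contains at least six of the 24 chosen points.

The listed arcs avoid $W$, so they can be regarded as intervals of a line. Among three intervals with a common point, one lies in the union of the other two. Hence no point lies in more than two listed arcs.

An old arc that meets $Z$ either has its chosen point in $Z$ or contains one of the two end points of $Z$. The new list of $W\cap Z$ thus has at most $18+4+1=23$ arcs, and their union is the complement of $W\cap Z$. The same holds for $W\cap Z^c$. In particular, a return to Step 1 is followed by termination in Step 2.

Finally, let $Z_1,\dots,Z_m$ be the list of $W$. The set $W\times W^c$ is the disjoint union of the sets

$$W\times\big(Z_i\setminus(Z_1\cup\dots\cup Z_{i-1})\big)\subset Z_i^c\times Z_i .$$

Intersect each of them with the decomposition of $Z_i^c\times Z_i$ into at most $\kappa$ light products. For a leaf, the assertion is immediate. □

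**Lemma 7** *For each node $W$, one can construct a set $\mathcal N_W$ of $2^{O(L^3)}$ vectors such that every $K^Ww$ with $\|w\|\le1$ is within $\theta$ of a member of $\mathcal N_W$. For the root, $\mathcal N_W=\{0\}$.*

*Proof* By Lemmas 4 and 6, $K^W$ is entrywise within $\eta$ of a sum $\sum_{i=1}^Rp_iq_i^\top$, where $R\le48\kappa r=O(L^2)$, $\|p_i\|\le1$ and $\|q_i\|\le2^r$. Let $\mathcal N_W$ consist of the vectors $\sum_ic_ip_i$ with $c_i\in(\eta/R)\mathbb Z$ and $|c_i|\le2^rP$. If $R=0$, as for the root, take $\mathcal N_W=\{0\}$.

Rounding the numbers $q_i^\top w$ toward zero gives a member within $P\eta+\eta\le\theta$ of $K^Ww$. Each coefficient has $2^{O(L)}$ possible values, which gives the bound on the size. □

**Lemma 8** *Let $w_\rho\in(\eta\mathbb Z\cap[-1,1])^d$ for all $\rho$.*

(a) *If $\|Kw-w\|\le2\theta$, then $w$ extends to a consistent labeling.*

(b) *If $w$ extends to a consistent labeling, then $\|Kw-w\|\le\delta/2$.*

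*Proof* Note that

$$w_\rho-K_{\rho\rho}w_\rho-(K^{\{\rho\}}w)_\rho=(w-Kw)_\rho. \tag{6}$$

For (a), choose each $s_W$ within $\theta$ of $K^Ww$. The conditions of Definition 2 follow from (6) and the triangle inequality.

For (b), put $e_W=s_W-K^Ww$. On $W^c$ we have $\|e_W\|\le(4|W|-3)\theta$. At the leaves this is condition (i), and it passes to parents by the first equation in (ii).

Next let $W$ have children $W_1,W_2$. On $W_1\subset W_2^c$, the second equation in (ii) gives

$$\|e_{W_1}\|\le\|e_W\|+(4|W_2|-3)\theta+3\theta=\|e_W\|+4|W_2|\theta .$$

The third equation gives the symmetric bound on $W_2$. Since $e_W=0$ at the root, induction down the tree yields $\|e_W\|\le4(P-|W|)\theta$ on $W$. At a leaf, (i) and (6) now give

$$\|(w-Kw)_\rho\|\le3\theta+4(P-1)\theta\le8P^2\eta=\delta/2 .\qquad\square$$

*Proof of Theorem 1* Let $u$ be feasible for (NSIP). Round its values at the representatives toward zero to multiples of $\eta$, obtaining $w$. The unrounded array is fixed by $K$, so $\|Kw-w\|\le(2P+1)\eta\le2\theta$. By Lemma 8(a), $w$ extends to a consistent labeling.

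For $j$ in the group of $\rho$, inequality (2) gives

$$\|\lambda_jw_\rho-u(y_j)\|\le\eta+\delta/4\le\delta .$$

Thus all values $w_\rho$ are admissible. By (1) and Assumption 1(c),

$$f(y_j,\lambda_jw_\rho)\le f(y,u(y))+3\delta\qquad(y\in Y_j).$$

The cost of $w$ is therefore at most $F(u)+3\delta$. It follows that a report of infeasibility is correct, and that otherwise the cost of $\hat w$ is at most $F^*+3\delta$.

Now consider the output $\hat u$. Its values on $I$ have norm at most 1, and its values at the representatives are $K\hat w$. By (2) and Lemma 8(b),

$$\|\hat u(y_j)-\lambda_j\hat w_\rho\|\le\delta/4+\delta/2\le\delta .$$

By (1), $\|\hat u\|\le(1+\delta)/(1-\delta)\le1+\varepsilon\le2$. Using (1) again, $\|\hat u(y)-\lambda_j\hat w_\rho\|\le3\delta$ for all $y\in Y_j$. Assumption 1(c) and admissibility give

$$g(y,\hat u(y))\le\delta+\Lambda/N+3\delta\le\varepsilon .$$

In the same way, $F(\hat u)$ exceeds the cost of $\hat w$ by at most $4\delta$. Hence $F(\hat u)\le F^*+7\delta=F^*+\varepsilon$.

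It remains to count operations. Step 0 takes $Nn^{O(1)}$, where $N=O(\Lambda/\varepsilon)$. Lightness can be tested by examining all $r\times r$ minors, in $2^{O(L^2)}$ operations. The tree has $2P-1$ nodes, so Step 1 takes $2^{O(L^3)}$. Step 2 takes $N\,2^{O(dL)}$. Step 3 examines $2^{O(dL^3)}$ triples of labels at each node, with $O(dP)$ operations for each triple. The total is $\Lambda\,2^{O(dL^3)}$. □

## 5 Examples and lower bounds

**Example 1** Up to the sign of one basis function, the following spaces satisfy Assumption 1(a) and (b).

- Algebraic polynomials of degree less than $n$, with $\Lambda=2n^2$ by Markov's inequality.
- The span of $\cos(k\pi y)$, $0\le k<n$, with $\Lambda=\pi n$ by Bernstein's inequality.
- Continuous splines of degree $q\ge1$ whose knot intervals have length at least $h$, with $\Lambda=2q^2/h$.

Condition (a) also holds for real exponentials, for translates of a Gaussian, and for the first $n$ eigenfunctions of a regular Sturm–Liouville problem [8, 14]. It is preserved when the basis is multiplied by a continuous positive weight, or composed with a continuous increasing change of variable. In these cases the user supplies $\Lambda$.

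**Example 2** The frequency response of a real FIR filter with $2m+2$ taps can be written uniquely as

$$H(\omega)=e^{-im\omega}u_1(\omega)+e^{-i(m+1)\omega}u_2(\omega),\qquad0\le\omega\le\pi,$$

where $u_1,u_2$ are cosine polynomials of degree at most $m$. Indeed, this linear map is injective and the dimensions agree.

The imaginary part of $e^{im\omega}H$ is $-u_2\sin\omega$. Schur's inequality then gives $\|u_2\|\le(m+1)\|H\|$, and hence $\|u_1\|\le(m+2)\|H\|$. After scaling, Theorem 1 with $d=2$ applies to filters with a bounded response and arbitrary Lipschitz specifications on $H(\omega)$. A bound on the response takes the place of the box for the coefficients used in [20].

The crossing inequality also has a consequence outside optimization.

**Theorem 3** *Let $G$ be a totally nonnegative $n\times n$ matrix with entries in $[0,1]$, where $n\ge2$, and let $0<\eta\le1/2$. There is a matrix, entrywise within $\eta$ of $G$, that can be stored with $O(n\log n\log(1/\eta))$ numbers and applied to a vector in as many operations.*

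*Proof* Halve the rows. Let $j\ge0$ be largest such that the lower half of the first $j$ columns is small. If $j$ is not the last column, Lemma 3 shows that the upper half of the columns after $j+1$ is small.

Split the columns after $j$. By Lemma 4, both off-diagonal blocks are entrywise within $\eta$ of matrices of rank at most $r$. Store these in factored form, and repeat on the two diagonal blocks until single rows remain.

There are $\lceil\log n\rceil$ levels. The diagonal blocks of one level have disjoint rows and disjoint columns, so each level needs $O(rn)$ numbers. □

We finally show that neither the quasi-polynomial time nor the Chebyshev condition in Theorem 1 can be dispensed with. The *exponential time hypothesis* (ETH) [13] implies that 3-SAT with $M$ variables cannot be decided in time $2^{o(M)}$. For related hardness results on polynomial reconstruction over finite fields, see [7].

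**Theorem 4** *Consider the task in Theorem 1 with $d=1$ and $f=0$, for rational data that can be evaluated in polynomial time.*

(a) *Under ETH, it cannot be solved in time $2^{o((L/\log L)^2)}$, where $L=\log(n/\varepsilon)$. This holds even if $U$ is the space of polynomials of degree less than $n$ and $\Lambda=2n^2$.*

(b) *Fix $\gamma>0$, and replace Assumption 1(a) by the condition that each $u\in U$ has at most $n+n^\gamma$ sign changes. Then the task is NP-hard for $\varepsilon=1/10$ and $\Lambda$ polynomial in $n$.*

*Proof* (a) Take a 3-CNF formula with $M$ variables, and put $n=\lceil\sqrt M\rceil$. Assign each variable $v$ to a node $i(v)\in\{0,\dots,n-1\}$, with at most $n$ variables at each node. Choose distinct primes $p_v>n$ of size $M^{O(1)}$, and put $T=(\max_vp_v)^3$.

For each clause $C$, the Chinese remainder theorem gives an integer $t_C\in[0,T]$ with $t_C\equiv i(v)\pmod{p_v}$ for all variables $v$ of $C$. Let $S_C$ be the set of integers $X$ for which the assignment "$v$ is true if and only if $p_v$ divides $X$" satisfies $C$. The *tests* $(t,S)$ are the pairs $(t_C,S_C)$, together with the pairs $(i,\mathbb Z)$ for $0\le i<n$.

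Suppose that a polynomial $q$ of degree less than $n$ is integral at $0,\dots,n-1$. Then it is integral on $\mathbb Z$, and $(n-1)!\,q$ has integer coefficients. Since $p_v>n$, it follows that

$$q(t_C)\equiv q(i(v))\pmod{p_v}\qquad\text{for each variable }v\text{ of }C .$$

So the formula is satisfiable if and only if some such $q$ satisfies $q(t)\in S$ for all tests. In that case the Chinese remainder theorem lets us take $0\le q(i)\le T^n$ at the nodes. Lagrange's formula gives, for every real polynomial of degree less than $n$,

$$\max_{[0,T]}|q|\le T^n\max_{0\le i<n}|q(i)|. \tag{7}$$

Put $\beta=T^{-2n}$, $\varepsilon=\beta T^{-n}/4$, and

$$g(y,w)=\max_{(t,S)}\big\{\operatorname{dist}(w,\beta S)-2n^2|y-t/T|\big\}.$$

Each set $S$ has period at most $T$, so $g$ can be evaluated in polynomial time. If the formula is satisfiable, then $u(y)=\beta q(Ty)$ is feasible, by (7) and Markov's inequality.

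Conversely, suppose that $g(y,\hat u(y))\le\varepsilon$ on $Y$. Then $\hat q(t)=\hat u(t/T)/\beta$ passes every test up to an error $T^{-n}/4$. Round its values at the nodes to integers and interpolate. By (7), the resulting $q$ is within $1/4$ of $\hat q$ on $[0,T]$. Thus $q(t_C)$ is an integer at distance less than 1 from $S_C$, and so it belongs to $S_C$.

The task therefore decides satisfiability. Since $L=\Theta(\sqrt M\log M)$, assertion (a) follows.

(b) We reduce from monotone one-in-three satisfiability [19]. Place $J$ tent functions of height 1 on $J$ equal subintervals of $Y$. There is a tent $\psi_v$ for each variable, a tent $\psi_C$ for each clause, and a number of further tents. Let $U$ be spanned by the further tents and the functions $\psi_v+\frac13\sum_{C\ni v}\psi_C$.

Then $J-n$ is the number of clauses, and each $u\in U$ has fewer than $J$ sign changes. Polynomially many further tents ensure $J\le n+n^\gamma$.

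Require $u\in\{0,1\}$ at the peak of each $\psi_v$, and $u=1/3$ at the peak of each $\psi_C$. Encode these tests in $g$ as in (a), with $\Lambda=2J$. A solution of the instance gives a feasible $u$. Conversely, suppose that all tests hold within $1/10$, and round the values of the variables. The sum in each clause becomes an integer within $3/5$ of 1, and so it equals 1. □

## 6 Conclusion

For Lipschitz problems of the form (NSIP) over one weak Chebyshev space, with $d$ fixed, a global solution can be approximated to additive accuracy $\varepsilon$ in time linear in $\Lambda$ and quasi-polynomial in $n/\varepsilon$. The reason is a property of totally nonnegative matrices: two crossing couplings cannot both have large numerical rank.

This is a complexity result. The tables in Algorithm 3 are far too large for direct use, and we report no numerical experiments. We do not cover a general nonlinear dependence on the coefficients, separate bounds on the coefficients, or several index variables. We also leave open the exact exponent of $\log(n/\varepsilon)$, which under ETH lies between 2 and 3.
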